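\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\mathbf{s}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Throughput Limits of Opportunistic Medium Access\\ with Imperfectly Inferred Channel States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed scheduler can exploit time-varying channels if every link first infers the states of all other links. We study the limits of this approach when the inference is imperfect. Channels are ON-OFF and independent across links and slots, each link misreads each other state independently with probability $\delta$, and there is no further signaling within the slot. For conflict graphs of bounded degree, with ON probabilities bounded away from zero, we prove that a family of networks tolerates small errors if and only if it can be scheduled nearly optimally from local channel states. We then consider the Erd\H{o}s--R\'enyi conflict graph with $N$ links, mean degree $d$ and ON probability $\rho$, as $N\to\infty$ and then $d\to\infty$. The best achievable fraction of the expected error-free sum throughput is $1$ for $\delta\ll1/N$, is $\max\{\rho,1/2\}$ for $1/N\ll\delta\le1/d$, and is $\rho$ for $\delta\ge d^{-o(1/\ln\ln d)}$. The fraction $\rho$ is obtained by ignoring the channels, so in this limit any fixed error probability removes the whole opportunistic gain. The upper bounds allow unlimited computation, shared randomness and full knowledge of the graph. In contrast, a single collision domain with ON probabilities at least $\rho$ loses at most a fraction $2\delta/\rho$ of its rate region.
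\end{abstract}

\section{Introduction}

\subsection{Motivation}

When channels fade, a network gains throughput by serving the links that are currently in a good state. A central scheduler obtains this gain by computing a maximum weight schedule in every slot \cite{tas}. Abad, Ercetin and Ekici \cite{abad} proposed a distributed alternative for relay networks, called RQ-CSMA. Every node announces its channel state in its own mini slot. Each node infers the whole state vector from these mini slots, and uses it to select one of many stored CSMA schedules.

The scheme relies on all nodes inferring the same vector. Its authors point out that their analysis needs perfect inference. They leave open both incomplete channel state information and the extension to multi-hop networks with many sources. We address these two questions together, by allowing sensing errors on a general conflict graph.

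If all links made the same errors, the loss would be proportional to the error probability. But every receiver has its own noise, so in a large network the links will almost never hold the same vector. Each must then choose an action that fits the actions of neighbors who hold different ones. We ask how much of the opportunistic gain any rule can keep in this situation.

\subsection{Related Work}

Q-CSMA \cite{qcsma} is a distributed scheduler for static channels. Keeping a separate Markov chain for each state of the environment was used for cognitive radio in \cite{li}, and then in \cite{abad}. Yun, Shin and Yi \cite{yun} prove that channel-aware CSMA is throughput optimal when backoff is fast enough, and give a guarantee in terms of the chromatic number when it is not.

Uncertain channel states have been studied for a central scheduler \cite{pant} and for threshold access to a shared channel \cite{zheng}. When transmitters hold different information, the optimal performance can be described by optimizing over their decision functions \cite{ying,reddy,neely}. Such a description does not by itself say how large the loss is in a large network. Decisions from a local view are studied in \cite{aggarwal}, and distributed algorithms for stochastic graphs in \cite{censor}. The difficulty of agreeing on anything from noisy copies of a random string is the subject of \cite{cosmic,bogdanov}.

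In a sparse random graph, local algorithms find independent sets of at most about half the maximum size \cite{gs,rv}, and the same holds for low-degree polynomials \cite{wein,hs}. There the graph is the random input, and the proofs resample it or the labels seen by the algorithm. Here the graph is fixed and known, so a scheduler may store all of its maximum independent sets, and those bounds do not apply. We borrow the counting of several independent sets at once from \cite{rv}, a forbidden configuration from \cite{wein}, and a correlation inequality for reversible chains from \cite{hs}. We also use the containers of Kleitman and Winston \cite{kw}, and hypercontractivity \cite{odonnell}.

\subsection{Main results and organization}

Our first result, Theorem~\ref{th:local}, holds for every network with bounded degree and ON probabilities bounded away from zero. Noisy readings from more than $R$ hops away are worth only an $O(1/\sqrt{\delta R})$ fraction of the throughput, whatever the size of the network. It follows that the price of arbitrarily small sensing errors equals the price of local channel information.

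Our second result, Theorem~\ref{th:random}, evaluates the loss on a random conflict graph with $N$ links, mean degree $d$ and ON probability $\rho$. Table~\ref{tab} summarizes it. For $\rho\ge1/2$ the opportunistic gain vanishes as soon as $\delta N\to\infty$. For $\rho<1/2$ there is a second transition, which we locate only up to a factor $\ln\ln d$ in $\ln(1/\delta)$. All results assume independent ON-OFF channels and a single round of inference per slot.

\begin{table}[h]
\centering
\caption{Best fraction of the expected error-free sum throughput, as $N\to\infty$ and then $d\to\infty$}
\label{tab}
\begin{tabular}{|l|c|l|}
\hline
Error probability & Fraction & Attained by\\ \hline
$\delta\ll1/N$ & $1$ & a maximum schedule for the inferred vector\\ \hline
$1/N\ll\delta\le1/d$ & $\max\{\rho,1/2\}$ & blind scheduling or layered access\\ \hline
$\delta\ge d^{-o(1/\ln\ln d)}$ & $\rho$ & blind scheduling\\ \hline
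\end{tabular}
\end{table}

Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} presents the algorithms and treats the relay network of \cite{abad}. Sections~\ref{sec:local} and~\ref{sec:random} prove the two theorems. Two counting lemmas are proved at the end of the paper.

\section{System Model}
\label{sec:model}

\subsection{Network Model}

The links form the vertex set $V$ of a conflict graph $G$, with $|V|=N$ and maximum degree at most $\Delta$. We write $u\sim v$ for conflicting links, and $\mathrm{dist}(u,v)$ for the distance in $G$. Time is slotted. In each slot, link $v$ is ON ($s_v=1$) with probability $\rho_v$ and OFF ($s_v=0$) otherwise, independently across links and slots. Let $\s=(s_v)$ and $\rho=\min_v\rho_v>0$. A link is \emph{served} if it is ON, it transmits, and none of its neighbors transmits. The set $J$ of served links is therefore an independent set of ON links.

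The relay network of \cite{abad} has a complete conflict graph. It has one link from each node to the destination, and an always ON link on which the source forwards to a relay.

\subsection{The Inference Scheme}

Link $v$ knows $s_v$. In the contention slot it obtains a reading $y_{v,x}$ of $s_x$ for every $x\ne v$. Each reading is corrupted with probability $\delta\in[0,1/2)$, independently over all pairs $(v,x)$. Corrupted readings are either all flipped or all erased. Every result holds for both error models.

A \emph{policy} consists of a random seed shared by all links, and of a rule for each link $v$. The rule decides, from the seed and the readings $\y_v=(y_{v,x})_x$, whether $v$ transmits when it is ON. OFF links stay silent. The seed is independent of the current states and errors, so it may contain the whole past, all queue lengths and all coin tosses. The rules may depend on $G$ in any way. No other information on the current states is exchanged.

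A policy has \emph{radius} $R$ if $v$ uses $y_{v,x}$ only when $\mathrm{dist}(v,x)\le R$. Let $\Lambda_{\delta,R}$ be the set of vectors $\boldsymbol\lambda\ge0$ such that some policy of radius $R$ has $\Prob(v\in J)\ge\lambda_v$ for all $v$. Let $\Lambda_\delta$ be the same set with no restriction on the radius. Thus $\Lambda_0$ is the rate region of a central scheduler. These sets are convex polytopes. They shrink as $\delta$ grows, since a link can add noise to its readings. Because slots are independent, link arrival rates outside $\Lambda_\delta$ cannot be stabilized, and rates in its interior are stabilized by repeating one policy. We define
\[
\gamma_\delta=\max\{\gamma:\gamma\Lambda_0\subseteq\Lambda_\delta\},\qquad
T_\delta=\max_{\boldsymbol\lambda\in\Lambda_\delta}\sum_v\lambda_v ,
\]
and we define $\gamma_{\delta,R}$ in the same way from $\Lambda_{\delta,R}$.

A set $Z\subseteq V$ is \emph{$t$-random} if it contains each link independently with probability $t$. We write $\s^Z$ for $\s$ with the coordinates in $Z$ erased. Erasures can simulate flips with the same $\delta$: replace each erasure by a fair bit, and then add further flips. Hence, in both models, for a fixed seed and a given $\s$, the links transmit independently with probabilities
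\begin{equation}\label{eq:rep}
p_v(\s)=s_v\,g_v(\s),\qquad g_v(\s)=\E_Z f_v(\s^Z),
\end{equation}
where $Z$ is $\delta$-random and $f_v$ takes values in $[0,1]$.

\section{Distributed Algorithms}
\label{sec:alg}

\subsection{Background and Preliminaries}

\subsubsection*{Blind scheduling}
The links can draw a fictitious state vector from the seed and apply a central policy to it. A scheduled link is then really ON with probability at least $\rho$. Therefore
\begin{equation}\label{eq:blind}
\gamma_\delta\ge\rho,\qquad T_\delta\ge\rho\,T_0 .
\end{equation}

\subsubsection*{Additive losses}
Activating a random class of a $(\Delta+1)$-coloring gives every link the rate $\rho/(\Delta+1)$ or more, and uses no readings. Suppose that a policy gives each link $v$ at least $\lambda_v-e$. Time sharing with the coloring policy then achieves
\begin{equation}\label{eq:mix}
\boldsymbol\lambda\big/\big(1+e(\Delta+1)/\rho\big).
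\end{equation}

\subsubsection*{Example 1}
Suppose, contrary to our model, that all links suffered the same erasures. They could fill the gaps with common fictitious states and apply a central policy. A scheduled link would be ON with probability at least $1-\delta$. So $(1-\delta)\Lambda_0$ would be achievable on every graph. The losses proved below come from disagreement between links.

\subsection{Priority Access in the Relay Network}

In a single collision domain, sensing errors do little harm if the rule is well chosen.

\begin{proposition}\label{pr:clique}
If $G$ is complete, then $\gamma_\delta\ge1-2\delta/\rho$ for every $N$.
\end{proposition}

\begin{proof}
It suffices to treat flips and, by convexity, to compare weighted sums of rates. Order the links by weight, $w_1\ge\dots\ge w_N\ge0$. The central optimum is $\sum_iw_i\lambda_i$, where $\lambda_i$ is the probability that $i$ is the first ON link.

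Let an ON link transmit when it reads all of its predecessors as OFF. Suppose that $i$ is the first ON link. It misreads a predecessor with probability at most $\delta(i-1)$. A later link $j$ transmits only if it is ON, misreads $i$, and reads all links between them as OFF. The probability that some later link transmits is thus at most
\[
\delta\sum_{j>i}\rho_j\prod_{i<x<j}(1-\rho_x/2)\le2\delta .
\]
So the loss is at most $\delta\sum_iw_i\lambda_i(i+1)$. The mean of $i$ under the distribution proportional to $\lambda_i$ is at most $1/\rho$. Since $w_i$ is nonincreasing, Chebyshev's sum inequality bounds the loss by $\delta(1+1/\rho)\sum_iw_i\lambda_i$.
\end{proof}

\subsection{Layered Access}

Algorithm~\ref{alg} starts from a stored independent set $B$. It extends the ON part of $B$ through layers $V_1,\dots,V_n$, which are disjoint from each other and from $B$. It is a batched form of the greedy algorithm \cite{gm}. Each layer adds throughput but amplifies the effect of sensing errors, so the number of layers will depend on $\delta$.

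\begin{algorithm}
\caption{Layered access at link $v$}\label{alg}
\begin{algorithmic}[1]
\State Form $\y\in\{0,1\}^V$ from the readings. Add noise where needed, so that every coordinate of $\s$, including $s_v$, is flipped independently with probability $\delta$.
\State Let $A_0(\y)=\{x\in B:y_x=1\}$.
\For{$i=1,\dots,n$}
\State Let $A_i(\y)$ be the set of $x\in V_i$ with $y_x=1$ and no neighbor in $A_0(\y)\cup\dots\cup A_{i-1}(\y)$.
\EndFor
\State Transmit if $s_v=1$ and $v\in A(\y):=\bigcup_iA_i(\y)$.
\end{algorithmic}
\end{algorithm}

\section{Throughput Optimality under Sensing Errors}
\label{sec:local}

A local policy tolerates rare errors because it uses few readings. The next theorem includes the converse: any policy that works with noisy readings can be made local.

\begin{theorem}\label{th:local}
For every network, every $\delta\in(0,1/2)$ and every integer $R\ge1$,
\begin{align}
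\Lambda_\delta&\subseteq\Big(1+\frac{\Delta(\Delta+1)}{\rho\sqrt{\delta R}}\Big)\Lambda_{\delta,R},\label{eq:loc1}\\
\Lambda_{0,R}&\subseteq\Big(1+\frac{\delta(\Delta+1)^{R+2}}{\rho}\Big)\Lambda_{\delta,R}.\label{eq:loc2}
\end{align}
Moreover, any policy can be replaced by one of radius $R$ in which each link loses a rate of at most $\Delta/\sqrt{\delta R}$.
\end{theorem}

\begin{proof}
Fix the seed of the given policy. Draw a shared independent copy $\s'$ of $\s$. As in low-diameter decompositions \cite{ls}, also draw independent radii $R_x$, uniform in $\{1,\dots,R\}$. Define
\[
\sigma^v_x=\begin{cases}s_x,&\mathrm{dist}(v,x)\le R_x,\\ s'_x,&\text{otherwise.}\end{cases}
\]
In the second case, link $v$ replaces $y_{v,x}$ by a simulated noisy reading of $s'_x$. It then follows its old rule. The new policy has radius $R$. Given $\s$, $\s'$ and the radii, the links transmit independently with probabilities $p_v(\boldsymbol\sigma^v)$. Each $\boldsymbol\sigma^v$ has the law of $\s$.

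Let $u\sim v$. The pairs $(\sigma^u_x,\sigma^v_x)$ are independent over $x$. The distances from $x$ to $u$ and to $v$ differ by at most one. So the two entries are independent copies with some probability $\theta_x\le1/R$, and otherwise they are the same bit. Write $g=g_u$, and let $g=\sum_{S\subseteq V}g_S$ be its orthogonal decomposition under the law of $\s$ \cite[Ch.~8]{odonnell}. Then
\[
\E\big(g(\boldsymbol\sigma^u)-g(\boldsymbol\sigma^v)\big)^2
=2\sum_S\Big(1-\prod_{x\in S}(1-\theta_x)\Big)\|g_S\|_2^2
\le\frac2R\sum_S|S|\,\|g_S\|_2^2 .
\]
Put $f^Z(\s)=f_u(\s^Z)$. Its component $f^Z_S$ vanishes unless $S\cap Z=\emptyset$. By \eqref{eq:rep} and the Cauchy--Schwarz inequality,
\[
\|g_S\|_2^2\le(1-\delta)^{|S|}\,\E_Z\|f^Z_S\|_2^2 .
\]
We have $|S|(1-\delta)^{|S|}\le1/(2\delta)$ and $\sum_S\|f_S^Z\|_2^2\le1$. Also $\sigma^u_u=\sigma^v_u=s_u$. Hence
\[
\E\,|p_u(\boldsymbol\sigma^u)-p_u(\boldsymbol\sigma^v)|\le1/\sqrt{\delta R}.
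\]
The new rate of $v$ is $\E\big[p_v(\boldsymbol\sigma^v)\prod_{u\sim v}(1-p_u(\boldsymbol\sigma^u))\big]$. Replacing every $\boldsymbol\sigma^u$ by $\boldsymbol\sigma^v$ gives the old rate, and changes the expression by at most $\Delta/\sqrt{\delta R}$. Averaging over the seed proves the last assertion, and \eqref{eq:mix} gives \eqref{eq:loc1}.

For \eqref{eq:loc2}, run an error-free policy of radius $R$ on the noisy readings. The outcome at $v$ changes only if one of at most $\Delta+1$ links misreads one of at most $(\Delta+1)^R$ states. Now apply \eqref{eq:mix}.
\end{proof}

\begin{corollary}\label{cor}
For any family of networks with degrees at most $\Delta$ and ON probabilities at least $\rho>0$,
\[
\lim_{\delta\downarrow0}\ \inf\gamma_\delta=\lim_{R\to\infty}\ \inf\gamma_{0,R},
\]
where both infima are taken over the family.
\end{corollary}

\begin{proof}
Both limits exist by monotonicity. For ``$\le$'', use $\Lambda_{\delta,R}\subseteq\Lambda_{0,R}$ and let $R\to\infty$ in \eqref{eq:loc1}. For ``$\ge$'', use $\Lambda_{\delta,R}\subseteq\Lambda_\delta$ and let $\delta\downarrow0$ in \eqref{eq:loc2}.
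\end{proof}

\section{Achievable Rates of a Random Network}
\label{sec:random}

From now on every pair of links conflicts independently with probability $d/N$, and $\rho_v=\rho\in(0,1)$ for all $v$. The policy is chosen after the graph is drawn. Let
\[
\Gamma=\frac{\E\,T_\delta}{\E\,T_0},\qquad \phi=\frac{N\ln d}{d},
\]
where the expectations are over $G$. The error probability may depend on $N$.

\begin{theorem}\label{th:random}
There is a constant $C=C(\rho)$ with the following property. For every $\eps>0$, every $d\ge d_0(\rho,\eps)$ and every fixed $c\ge0$, as $N\to\infty$:
\begin{enumerate}
\item[(a)] If $\delta N\to0$, then $\Gamma\to1$.
\item[(b)] If $\delta\le d^{-c}$, then $\liminf\Gamma\ge\max\big\{\rho,\min\{\tfrac12,\rho+\tfrac c2\}\big\}-\eps$.
\item[(c)] If $\delta N\to\infty$, then $\limsup\Gamma\le\max\{\rho,\tfrac12\}+\eps$.
\item[(d)] If $\delta\ge d^{-c}$, then $\limsup\Gamma\le\rho+Cc\ln\ln d+\eps$.
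\end{enumerate}
\end{theorem}

Since $\gamma_\delta\le T_\delta/T_0$, the upper bounds also limit the fraction of the rate region that can be achieved.

We prove the statements with $O(\eps)$ in place of $\eps$, for $\eps\le\min\{0.1,1-\rho\}$. We take an integer $\tau$ large in terms of $\eps$, then $d$ large in terms of $\rho,\eps,\tau$, and then $N$ large. We use the theorem of Frieze \cite{frieze}: for every $\eps>0$ and all large fixed $D$, the independence number of the random graph with $n$ vertices and edge probability $D/n$ lies in $(2\pm\eps)n\ln D/D$ with probability $1-o(1)$. Applied to the ON links, it gives
\begin{equation}\label{eq:T0}
\E\,T_0=(2\pm O(\eps))\phi .
\end{equation}

\subsection{Achievability}

\begin{proof}[Proof of Theorem~\ref{th:random}(a)]
Every link computes a maximum independent set of ON links from its own readings, with a common tie rule. The outcome at $v$ is the error-free one unless $v$ or a neighbor misreads a state. The expected total loss is at most $N(d+1)\delta N=o(N)$.
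\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}(b)]
If $\min\{c,1-2\rho\}\le\eps$, then \eqref{eq:blind} suffices. Otherwise we may take $\delta=d^{-c}$. Put
\[
\beta=\frac{\min\{c,1-2\rho\}-\eps}{1+\eps},\qquad
n=\Big\lfloor\frac{\beta\ln d}{\eps}\Big\rfloor,\qquad
z_i=2\rho(1-\eps)\ln d+i\eps .
\]
By Frieze's theorem, with probability $1-o(1)$ the first $N/2$ links contain an independent set $B$ of size $\lfloor2(1-\eps)\phi\rfloor$. We choose $B$ using only the edges among those links. From the other links, take fixed layers of sizes $|V_i|=\lfloor\eps e^{z_{i-1}}N/(\rho d)\rfloor$. They fit, since their total size is at most $e^{z_n}N/(\rho d)\le Nd^{-\eps}/\rho$. All links run Algorithm~\ref{alg}.

Let $\y$ be one noisy copy of $\s$, and write $A_i=A_i(\s)$ and $A'_i=A_i(\y)$. Expose the layers in order. Given the earlier layers, the links of $V_i$ behave independently. By the law of large numbers, the sizes of these sets and of their intersections, multiplied by $d/N$, converge in probability to constants. By induction, $(d/N)|A_{\le i}|\to z_i$, because a link of $V_i$ enters $A_i$ with limiting probability $\rho e^{-z_{i-1}}$.

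Let $x_i$ be the limit of $(d/N)|A_{\le i}\triangle A'_{\le i}|$. Then $x_0\le2\delta\ln d$. Write $x_{i-1}=t+t'$, where $t$ comes from $A'_{<i}\setminus A_{<i}$ and $t'$ from $A_{<i}\setminus A'_{<i}$. Let $\rho'\le\rho+\delta$ be the probability of reading a link as ON. If $x_{i-1}\le\eps$, a link of $V_i$ lies in exactly one of $A_i$ and $A_i'$ with limiting probability
\[
e^{-z_{i-1}-t}\big(\rho e^{t}+\rho'e^{t'}-2\rho(1-\delta)\big)
\le\rho e^{-z_{i-1}}\big((1+\eps)x_{i-1}+5\delta/\rho\big).
\]
Here we used $e^t+e^{t'}-2\le e^{t+t'}-1$. Hence
\[
x_i+5\delta/\rho\le e^{\eps(1+\eps)}(x_{i-1}+5\delta/\rho).
\]
By induction, for all $i\le n$,
\[
x_i\le(2\ln d+5/\rho)\,\delta\,d^{(1+\eps)\beta}\le(2\ln d+5/\rho)\,d^{-\eps}\le\eps .
\]

Write $A=A(\s)$ and $A'=A(\y)$. Given $\s$ and $G$, the vector formed by any one link has the law of $\y$. By linearity of expectation,
\[
\E|J|\ge\E|A|-\E|A\setminus A'|-\E\,\#\{(v,u):v\in A,\ u\in A',\ u\sim v\}.
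\]
We bound the number of pairs, up to $o(N)$. No pair lies inside $B$. Edges inside $V_i$ are independent of $A_i$ and $A'_i$, and $(d/N)|A_i'|$ has limit at most $2\eps$. So pairs within a layer contribute at most $2\eps\E|A|$ in total.

If $v\in A_i$ and $u$ lies in an earlier layer or in $B$, then $u\in A'_{<i}\setminus A_{<i}$. The edges from $v$ to that set are independent of the event $v\in A_i$. So these pairs contribute at most $\eps\E|A|$. The remaining pairs contribute at most $\eps\E|A'|$ for the same reason. Therefore
\[
\E|J|\ge z_nN/d-O(\eps)\phi\ge\big(\min\{1,2\rho+c\}-O(\eps)\big)\phi .
\]
Together with \eqref{eq:T0}, this proves (b).
\end{proof}

\subsection{Tools for the Upper Bounds}

We say that a pair of links is \emph{covered} by the sets $I_1,\dots,I_k$ if one of these sets contains both links.

\begin{lemma}\label{lem:graph}
With probability $1-o(1)$, the graph $G$ has the following properties.
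\begin{enumerate}
\item[(G1)] Every set $S$ that spans at most $\tau|S|$ edges has $|S|\le(2+\eps)\phi$.
\item[(G2)] Let $k\le N$, and let $I_1,\dots,I_k$ be independent subsets of a set of $u$ links. If their sizes sum to $n$ and they cover $P$ pairs, then
\[
\frac dN\,P\le\ln\binom Nu+\ln\binom{uk}n+5\ln N .
\]
\end{enumerate}
\end{lemma}

The next lemma shows that a small set fixed in advance offers no gain over blind scheduling.

\begin{lemma}\label{lem:fixed}
Let $G$ satisfy (G1), with $\tau$ large in terms of $K$ and $\eps$. Let $U$ be a fixed set with $|U|\le K\phi$. Let the links be ON independently, each with probability at most $\rho'\le1$. Then the probability that $U$ contains an independent set of more than $(2\rho'+2\eps)\phi$ ON links is at most $e^{-\eps^2\phi/3}$.
\end{lemma}

The proofs of these two lemmas follow the conclusion.

For the upper bounds we may delete all links of degree above $2d$. Their expected number is at most $Ne^{-d/3}\le\eps\phi$. The other links can simulate the deleted states from the seed, so their rates do not decrease. Properties (G1) and (G2) survive the deletion. In the rest of this section we therefore fix a graph with $\Delta=2d$ that has both properties. In particular, every independent set has at most $3\phi$ links.

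\begin{lemma}\label{lem:smooth}
Consider a policy with a fixed seed, and an integer $k\ge1$. Define $\eta$ by $(1-\eta)^k=1-\delta$, so that $\delta/k\le\eta\le1/k$. Let $Z$ be $\eta$-random. There are functions $h_v$ with values in $[0,1]$ such that, for every $\s$,
\[
\E_Z\,h_v(\s^Z)\le p_v(\s),\qquad \E_Z\,|h_v(\s^Z)-p_v(\s)|\le2/\sqrt k .
\]
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_k$ be independent $\eta$-random sets. Their union is $\delta$-random. Fix $\s$ and put $F=f_v(\s^{Z_1\cup\dots\cup Z_k})$. The variables $\E[F\mid Z_i]-g_v(\s)$ are projections of $F-g_v(\s)$ onto mutually orthogonal subspaces, and they have the same law. So each has variance at most $1/(4k)$. Also, $\E[F\mid Z_1]$ depends on $\s$ and $Z_1$ only through $\s^{Z_1}$. Let $h_v(\s^{Z_1})$ equal this value if coordinate $v$ of $\s^{Z_1}$ is $1$, and let it be $0$ otherwise. The first inequality is immediate. The mean absolute error is at most $1/(2\sqrt k)+\eta\le2/\sqrt k$.
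\end{proof}

\subsection{The Bound for Rare Errors}

We let the channel states drift slowly. By Lemma~\ref{lem:smooth}, the served set also moves slowly. By Lemma~\ref{lem:fixed}, it must keep visiting new links if it is to beat blind scheduling. Property (G2) forbids such a motion for sets appreciably larger than $\phi$.

\begin{proof}[Proof of Theorem~\ref{th:random}(c)]
Fix the seed, and let $\alpha=\max\{2\rho,1\}+5\eps$. We show that $\Prob(|J|\ge\alpha\phi)<\eps$ for large $N$, uniformly over policies. This gives $\E|J|\le(\alpha+3\eps)\phi$, and (c) follows from \eqref{eq:T0}. Suppose that the probability is at least $\eps$.

\emph{Step 1: good pairs.} Let $\xi_v$ be independent and uniform in $[0,1]$. For $\mathbf p\in[0,1]^V$ put
\[
J(\mathbf p)=\{v:\xi_v<p_v,\text{ and }\xi_u\ge p_u\text{ for all }u\sim v\}.
\]
Given $\s$, the set $J(\mathbf p(\s))$ has the law of $J$. Let $\theta=\eps\ln d/(8d(\Delta+1))$, and apply Lemma~\ref{lem:smooth} with $k=\lceil16/\theta^2\rceil$. Call $(\s,\s^Z)$ \emph{good} if
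\[
|J(\mathbf p(\s))|\ge\alpha\phi\quad\text{and}\quad|J(\mathbf p(\s))\triangle J(\mathbf h(\s^Z))|\le\eps\phi/4 .
\]
For each $\s$, Markov's inequality gives $\|\mathbf h(\s^Z)-\mathbf p(\s)\|_1\le\theta N$ with probability at least $1/2$ over $Z$. In that case at most $2\theta N$ of the $\xi_u$ fall between $p_u$ and $h_u$, except with probability $e^{-\theta N/3}$. Each such $u$ affects at most $\Delta+1$ links, and $2\theta N(\Delta+1)=\eps\phi/4$. So the pair is good with probability at least $\eps/2-e^{-\theta N/3}\ge\eps/4$. Fix values of the $\xi_v$ for which this bound holds.

\emph{Step 2: a path of good pairs.} Let
\[
r=\lceil8/\eps^2\rceil,\qquad \ell=\lceil\eta^{-1}\ln(1/\eps)\rceil,\qquad m=r\ell .
\]
Then $m=O(1/\delta)=o(N)$. Let $\s_0$ have the law of $\s$. Obtain $\s_t$ from $\s_{t-1}$ by redrawing the states in a fresh $\eta$-random set $Z_t$. Put $\y_t=\s_{t-1}^{Z_t}=\s_t^{Z_t}$. Let $\mathcal E$ be the event that $(\s_{t-1},\y_t)$ and $(\s_t,\y_t)$ are good for all $t\le m$.

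Define $(H\psi)(\y)=\E[\psi(\s)\one\{(\s,\y)\text{ is good}\}\mid\s^Z=\y]$. The operator $H^*H$ is positive semidefinite on $L^2$ of the law of $\s$. The spectral theorem and Jensen's inequality give
\begin{equation}\label{eq:path}
\Prob(\mathcal E)=\langle1,(H^*H)^m1\rangle\ge\|H1\|_2^{2m}\ge(\eps/4)^{2m}=e^{-o(N)} .
\end{equation}
Each set $I_t=J(\mathbf p(\s_t))$ is independent and consists of links that are ON in $\s_t$. On $\mathcal E$ we have $|I_t|\ge\alpha\phi$ and $|I_t\triangle I_{t-1}|\le\eps\phi/2$ throughout the path.

\emph{Step 3: new links keep appearing.} Put $t_0=0$ and $U_0=I_0$. For $j=1,\dots,r$, let $t_j$ be the first $t\in(t_{j-1},t_{j-1}+\ell]$ with $|I_t\setminus U_{j-1}|\ge\eps\phi/2$. If there is none, let $t_j=t_{j-1}+\ell$. Put $U_j=U_{j-1}\cup I_{t_j}$, so that $|U_j|\le3(r+1)\phi$.

Condition on the path up to the stopping time $t_{j-1}$. At time $t_{j-1}+\ell$ the links are ON independently, with probabilities at most $\rho+(1-\eta)^\ell\le\rho+\eps$. By Lemma~\ref{lem:fixed},
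\begin{equation}\label{eq:escape}
|I_{t_{j-1}+\ell}\cap U_{j-1}|\le(2\rho+4\eps)\phi\qquad\text{for all }j\le r,
\end{equation}
except with probability $re^{-\eps^2\phi/3}$. This is smaller than the bound in \eqref{eq:path}, so some path satisfies both $\mathcal E$ and \eqref{eq:escape}. On this path $|I_{t_{j-1}+\ell}\setminus U_{j-1}|\ge\eps\phi$, so the threshold $\eps\phi/2$ is reached for every $j$. Since the steps are small,
\[
n_j:=|I_{t_j}\setminus U_{j-1}|\in[\eps\phi/2,\ \eps\phi].
\]

\emph{Step 4: the contradiction.} This is the forbidden configuration of \cite{wein}. Let $n'=\sum_jn_j$ and $u=|U_r|$, so that $\phi\le u\le3\phi+n'$. Each new link of $I_{t_j}$ forms a covered pair with each of at least $(1+\eps)\phi$ links in $I_{t_j}\cap U_{j-1}$. These pairs are distinct for different $j$. Apply (G2) to $I_{t_0},\dots,I_{t_r}$. For large $d$ it gives
\[
(1+\eps)n'\ln d\le u\Big(\ln\frac{ed}{\ln d}+(r+1)\ln2\Big)+5\ln N\le(3\phi+n')\ln d+5\ln N .
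\]
Thus $\eps n'\le(3+o(1))\phi$. But $\eps n'\ge r\eps^2\phi/2\ge4\phi$, a contradiction.
\end{proof}

\subsection{The Bound for Frequent Errors}

We now hide the channel states in stages, doubling the hidden fraction each time, and follow the conditional probability that a given link is served. For most served links this probability starts high. To beat blind scheduling, it must end low for many of them. We show that each stage can lower it for only $O(N\ln\ln d/d)$ served links, and there are only about $\log_2(1/\delta)$ stages. The main step is the following lemma.

\begin{lemma}\label{lem:window}
Let $I$ be a random independent set, and let $m_v=\Prob(v\in I)$. Suppose that the events $u\in I$ and $v\in I$ are independent whenever $\mathrm{dist}(u,v)>D$. If $0<b<a\le1/e$ and $N\ge N_0(d,D,a,b)$, then
\[
\sum_{v:\ b\le m_v<a}m_v\le33\ln(1/b)\frac Nd+80\sqrt a\,\phi .
\]
\end{lemma}

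\begin{proof}
Let $W=\{v:a^{3/2}\le m_v<a\}$ and $x=\sum_{v\in W}m_v$. We first show that
\begin{equation}\label{eq:bucket}
x\le11\ln(1/a)N/d+16\sqrt a\,\phi .
\end{equation}
We may assume $x\ge N/d$. Then $N/d\le|W|\le xa^{-3/2}$. Take $k=\lfloor a^{-2}\rfloor$ independent copies of $I\cap W$. Their expected total size is $kx$. A pair $u,v\in W$ at distance greater than $D$ is covered with probability
\[
1-(1-m_um_v)^k\ge km_um_v/2,
\]
since $km_um_v\le1$. Only $O(N)$ pairs are at distance at most $D$. So the expected number of covered pairs is at least $kx^2/4-O(N)$.

Take expectations in (G2). The bound $\ln\binom{|W|k}{n}\le n\ln(e|W|k/n)$ is concave in $n$, so
\[
\frac{dkx^2}{4N}\le|W|\ln(ed)+kx\ln\frac{e|W|}{x}+O(\ln N).
\]
Dividing by $kx$ and using $k\ge a^{-2}/2$, we obtain
\[
\frac{dx}{4N}\le4\sqrt a\ln d+1+\tfrac32\ln(1/a)+o(1).
\]
This proves \eqref{eq:bucket}. Now apply \eqref{eq:bucket} to every $a_i=a^{(3/2)^i}$, $i\ge0$, that exceeds $b$. The lemma follows from $\sum_i\ln(1/a_i)\le3\ln(1/b)$ and $\sum_i\sqrt{a_i}\le\sqrt a\sum_ie^{-i/4}\le5\sqrt a$.
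\end{proof}

We also need a consequence of hypercontractivity for biased bits \cite[Ch.~10]{odonnell}. There is $\kappa=\kappa(\rho)\in(0,1]$, independent of the number of coordinates, with the following property. Let $\s'$ be obtained from $\s$ by redrawing each coordinate independently with a probability $t\ge1/2$. Then every function $q$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:hyper}
\E[q(\s)q(\s')]\le(\E q)^{1+\kappa}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:random}(d)]
We may take $\delta=d^{-c}$. By Theorem~\ref{th:local}, at a total cost of $\eps\phi$ we may assume that the policy has a radius $R$ that does not depend on $N$. Fix its seed, and put
\[
m_v=\Prob(v\in J),\qquad a=(\ln d)^{-2},\qquad b=(\ln d)^{-4/\kappa}.
\]

\emph{Step 1: given $\s$, most served links were likely to be served.} Fix $\s$. Let $L_v=\sum_{u\sim v}p_u(\s)$ and $w_v=p_v(\s)e^{-L_v}$, so that $\Prob(v\in J\mid\s)\le w_v$. Let $W=\{v:w_v<\eps\}$ and $Q=\sum_{v\in W}w_v$. Charge each edge inside $W$ to an endpoint with the smaller value of $L$. This gives
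\[
\sum_{\{u,v\}\subseteq W,\ u\sim v}w_uw_v\le\sum_{v\in W}w_vL_ve^{-L_v}\le Q/e .
\]
By (G1), a set that spans $E'$ edges has at most $3\phi+E'/\tau$ links. Apply this to the random set that contains each $v\in W$ independently with probability $w_v/\eps$. Taking expectations yields $Q/\eps\le3\phi+Q/(e\eps^2\tau)$. Since $\tau\ge1/\eps$,
\begin{equation}\label{eq:Q}
Q\le5\eps\phi .
\end{equation}
Every $v\notin W$ has $p_v(\s)\ge\eps$ and $L_v\le1/\eps$.

\emph{Step 2: this remains true when a few states are hidden.} Apply Lemma~\ref{lem:smooth} with $k=\lceil16/\eps^4\rceil$. Let $Z_0$ be $\eta$-random and independent of everything else. Define
\[
S=\Big\{v:h_v(\s^{Z_0})\ge\eps/2,\ \sum_{u\sim v}h_u(\s^{Z_0})\le\eps^{-2}\Big\}.
\]
Degrees inside $S$ are at most $2/\eps^3\le\tau$, so $|S|\le3\phi$. Given $\s$, each $v\notin W$ lies outside $S$ with probability at most $2\eps$, by two uses of Markov's inequality. With \eqref{eq:Q}, this gives $\E|J\setminus S|\le11\eps\phi$.

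Let $M^0_v=\Prob(v\in J\mid\s^{Z_0})$. The set $S$ is a function of $\s^{Z_0}$. So the expected number of $v\in J\cap S$ with $M_v^0<a$ is at most $3a\phi\le\eps\phi$. Hence
\begin{equation}\label{eq:start}
\sum_v\Prob(v\in J,\ M^0_v<a)\le12\eps\phi .
\end{equation}

\emph{Step 3: each doubling affects few links.} Let $n=\lceil\log_2(1/\eta)\rceil$. Extend $Z_0$, independently over links, to a chain $Z_0\subseteq\dots\subseteq Z_n=V$ in which $Z_j$ is $\min\{1,2^j\eta\}$-random. Put $M^j_v=\Prob(v\in J\mid\s^{Z_j})$, so that $M^n_v=m_v$.

Condition on $\s^{Z_j}$. The hidden states are independent, and each lies in $Z_{j-1}$ independently with a probability of at least $1/2$. Apply \eqref{eq:hyper} to $\Prob(v\in J\mid\s)$ as a function of the hidden states. It gives
\[
\E\big[(M_v^{j-1})^2\mid\s^{Z_j}\big]\le(M^j_v)^{1+\kappa}.
\]
It follows that large drops are rare:
\begin{equation}\label{eq:jump}
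\Prob(v\in J,\ M^{j-1}_v\ge a,\ M^j_v<b)
\le\frac1a\,\E\big[(M_v^{j-1})^2\,\one\{M^j_v<b\}\big]
\le\frac{b^\kappa}{a}\,m_v=\frac{m_v}{(\ln d)^2}.
\end{equation}
Under the same conditioning, the events $u\in J$ and $v\in J$ are independent when $\mathrm{dist}(u,v)>2R+2$. So Lemma~\ref{lem:window} applies to the conditional law of $J$. As $\sqrt a\,\phi=N/d$, it gives
\begin{equation}\label{eq:window}
\sum_v\Prob(v\in J,\ b\le M^j_v<a)\le\big(33\ln(1/b)+80\big)\frac Nd .
\end{equation}
If $m_v<a$, then either $M_v^0<a$, or $M_v^{j-1}\ge a>M_v^j$ for some $j\le n$. In the second case $M_v^j$ is either below $b$ or in $[b,a)$. We have $n\le\log_2(2k)+c\log_2d$. So \eqref{eq:start}, \eqref{eq:jump} and \eqref{eq:window} give, for large $d$,
\[
\sum_{v:\ m_v<a}m_v\le12\eps\phi+C_1n\frac Nd\ln\ln d\le\big(13\eps+C_2\,c\ln\ln d\big)\phi ,
\]
where $C_1$ and $C_2$ depend only on $\rho$.

\emph{Step 4: the remaining links.} By Lemma~\ref{lem:window}, the links with $a\le m_v<\eps^2$ have total rate at most $81\eps\phi$. The set $U=\{v:m_v\ge\eps^2\}$ is fixed and has at most $3\phi/\eps^2$ links. By Lemma~\ref{lem:fixed}, $\E|J\cap U|\le(2\rho+3\eps)\phi$. Adding the three groups of links,
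\[
\E|J|\le\big(2\rho+O(\eps)+C_2\,c\ln\ln d\big)\phi .
\]
With \eqref{eq:T0} this proves (d). No requirement on $d$ depended on $c$.
\end{proof}

\section{Conclusion}

We studied scheduling over independent ON-OFF channels from one round of privately corrupted readings. A single collision domain, such as the relay network of \cite{abad}, tolerates these errors. A family of bounded-degree networks with ON probabilities bounded away from zero tolerates them exactly when it can be scheduled locally. On a random conflict graph of large degree, with a fixed error probability, no rule asymptotically improves on the sum throughput of blind scheduling. This includes every rule that, like RQ-CSMA, looks up a stored schedule from the inferred vector.

For $\rho<1/2$ and $\delta=d^{-c}$ with $0<c<1-2\rho$, we have not determined the optimal fraction. It lies between $\rho+c/2$ and $1/2$. Our bounds also do not cover correlated channels, or protocols that continue to exchange state information after the first round.

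\section*{Proofs of Lemmas \ref{lem:graph} and \ref{lem:fixed}}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let $n=\lceil(2+\eps)\phi\rceil$. If (G1) fails, then averaging over subsets gives a set of exactly $n$ links that spans at most $\tau n$ edges. There are at most $(eN/n)^n\le d^n$ sets of this size. The number of edges in each is binomial with mean $\mu=(1+\eps/2+o(1))n\ln d$. By the Chernoff bound, it is at most $\tau n$ with probability at most $e^{-\mu}(e\mu/(\tau n))^{\tau n}$. So (G1) fails with probability at most
\[
\exp\Big(-n\big[(\eps/2-o(1))\ln d-\tau\ln(2e\ln d)\big]\Big),
\]
which tends to zero when $d$ is large.

For (G2), fix $(k,u,n)$. There are $\binom Nu\binom{uk}n$ ways to choose the set of $u$ links and its $k$ subsets. If the subsets cover $P$ pairs, they are all independent with probability at most $e^{-dP/N}$. Hence the expected number of choices that violate (G2) is at most $N^{-5}$. There are $O(N^4)$ triples $(k,u,n)$.
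\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
We use the procedure of \cite{kw}. Let $I\subseteq U$ be independent, and start from $F=\emptyset$ and $S=U$. While some link of $S$ has at least $\tau$ neighbors in $S$, take the first such link $v$ in a fixed order and remove it from $S$. If $v\in I$, also add $v$ to $F$ and remove its neighbors from $S$.

At the end, $I\subseteq F\cup S$ and $|F|\le|U|/\tau$. Running the procedure on $F$ in place of $I$ gives the same result, so $F$ determines $F\cup S$. The number of possible sets $F\cup S$ is therefore at most $(e\tau)^{K\phi/\tau}$. This is at most $e^{\eps^2\phi/3}$ when $\tau$ is large.

Degrees inside $F\cup S$ are below $\tau$, so $|F\cup S|\le(2+\eps)\phi$ by (G1). The expected number of ON links in any one such set is at most $(2\rho'+\eps)\phi$. By Hoeffding's inequality, this number exceeds $(2\rho'+2\eps)\phi$ with probability at most $e^{-2\eps^2\phi/3}$. A union bound completes the proof.
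\end{proof}

\end{document}
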